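# Exact and Limiting Local Computation of Gaussian Belief Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local program computes a marginal of nondegenerate Gaussian belief functions by combination, marginalization and fixed rescalings. It may reuse results and introduce auxiliary variables. Its width is the largest dimension of a label. For every connected model, no exact program is narrower than the best join tree. Limits of programs can be far narrower. For polynomial regression of degree $n$ with $2n$ observations, exact programs need width $n+1$, yet programs of width 9 converge to the correct mean and variance. For other models whose labels have the same intersection dimensions, convergence requires width at least a constant times $\sqrt n$.

## 1. INTRODUCTION

Liu (1996) showed that Gaussian belief functions, with subspaces of a variable space as labels, satisfy the axioms of Shenoy and Shafer (1990). Their marginals can therefore be computed in a tree, using each item of evidence once.

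The axioms do not say whether the same operations can do better when they are used more freely. In other calculi they can. Path consistency reuses its results and solves every simple temporal network with three variables at a time (Dechter *et al.* 1991). Gaussian belief functions also obey laws beyond the axioms, such as $(\mathrm{Bel}\oplus\mathrm{Bel})^{\downarrow M}=\mathrm{Bel}^{\downarrow M}\oplus\mathrm{Bel}^{\downarrow M}$. This article asks how small the labels can be kept by arbitrary programs of combinations and marginalizations, and by their limits.

The closest results that I know concern narrower classes of computations or other calculi. Forney (2003) and Kashyap (2009) determine the smallest tree realizations of a linear code, in which each symbol occurs once. Komarath *et al.* (2020) show that treewidth governs monotone circuits for homomorphism polynomials. Loopy Gaussian propagation generally gives wrong variances (Weiss and Freeman 2001), and the correction of Y. Liu *et al.* (2012) uses a whole feedback vertex set. That limits can strengthen bounded-width computation is known for algebraic branching programs (Bringmann *et al.* 2018).

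We prove three results, all for nondegenerate inputs and for programs whose labels and constants are fixed in advance.

1. In a connected model, the least width of an exact program equals the width of the best join tree (Theorem 1).
2. For polynomial regression of any degree on any distinct nodes, the marginal at a further node is a limit of programs of width at most 9 (Theorem 2).
3. For some models with $2n$ scalar observations of $n+1$ unknowns, any convergent sequence of programs needs width at least $c\sqrt n$ (Theorem 3 and its corollary).

Thus exact width depends only on the dimensions of sums of labels, while limiting width does not. These results concern width, not running time, and the lower bounds do not cover division or entrywise arithmetic.

Section 2 defines programs, and Section 3 represents them by reflections. Section 4 treats exact computation. Sections 5 and 6 treat limits.

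## 2. LOCAL PROGRAMS AND JOIN TREES

We represent a Gaussian belief function with label $L$ by a function $q$ on the configuration space $L^*$, ignoring additive constants. It is $+\infty$ off the certainty hyperplane. On that hyperplane it is the squared distance to the expectation hyperplane in the concentration inner product. Combination adds these functions. Marginalization on $M$ minimizes over the configurations with a given restriction to $M$ (Liu 1996; Stein *et al.* 2024). The belief function is *nondegenerate* if $q(s)=\langle K(s-\mu),s-\mu\rangle$ with a positive definite precision $K$.

A *model* consists of nonzero finite-dimensional labels $L_1,\dots,L_m$ and a nonzero target $L_0=M\subseteq U=L_1+\dots+L_m$. The *inputs* are nondegenerate belief functions $\mathrm{Bel}_i$ with labels $L_i$. We want $(\mathrm{Bel}_1\oplus\dots\oplus\mathrm{Bel}_m)^{\downarrow M}$.

A *program* is a finite list of steps, the last of which has label $M$. Each step is one of the following:

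1. an input;
2. a fixed Gaussian belief function, possibly with certain or vacuous parts;
3. the combination of two earlier results, whose certainties must be compatible;
4. the marginal of an earlier result on a fixed subspace;
5. an earlier result, transported to a new label by a fixed linear isomorphism, or with its covariance multiplied by a fixed positive number.

Labels may lie in any vector space containing $U$. Inputs and results may be used any number of times. The *width* is the largest dimension of a label.

Let $E=\{1,\dots,m\}$. For $A\subseteq E\cup\{0\}$, let $A^c$ be its complement in $E\cup\{0\}$, and put
$$L_A=\sum_{i\in A}L_i,\qquad r(A)=\dim L_A,\qquad \delta(A)=\dim U-r(A^c).$$
The function $r$ is submodular, so $\delta$ is supermodular. The separator $\mathrm{Sep}(A)=L_A\cap L_{A^c}$ has dimension
$$\lambda(A)=r(A)-\delta(A)=\dim U-\delta(A)-\delta(A^c).$$
The model is *connected* if $\lambda(A)>0$ for every nonempty $A\subseteq E$. If $\lambda(A)=0$, the inputs in $A$ do not affect the marginal and can be dropped.

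A *join tree* is a rooted binary tree with leaf set $E$. We identify each node with the set of leaves below it. Node $A$ sends the message $(\bigoplus_{i\in A}\mathrm{Bel}_i)^{\downarrow\mathrm{Sep}(A)}$. This message minimizes $\sum_{i\in A}q_i$ over the displacements that vanish on $L_{A^c}$. If $A$ has children $A'$ and $A''$, the displacements of either child are displacements of $A$ and do not affect the other child. So the message of $A$ is a marginal of the combination of its children's messages, and the root sends the desired marginal.

Since $\mathrm{Sep}(A')\cap\mathrm{Sep}(A'')=L_{A'}\cap L_{A''}$, the label of this combination has dimension
$$w(A',A'')=r(A'\cup A'')-\delta(A')-\delta(A'').$$
This is the node width of Forney (2003) and of Hliněný and Whittle (2006). The width of the tree is the largest of these numbers and the $\dim L_i$. Let $\tau$ be the least width of a join tree.

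**Example 1 (polynomial regression).** Let $t_0,\dots,t_m$ be distinct real numbers, with $m>n\ge1$. Let $V_i$ be the value at $t_i$ of an unknown polynomial of degree at most $n$, and let $L_i$ be the span of $V_i$. Then $r(A)=\min(|A|,n+1)$, so the model is connected and $\delta(A)=0$ for $|A|\le m-n$. In any join tree, take a minimal node with more than $m-n$ leaves. Its children have $\delta=0$, and hence
$$\tau\ge\min(n,m-n)+1 .$$
For $m=2n$ we get $\tau=n+1=\dim U$.

## 3. REPRESENTATION BY A REFLECTION

The output covariance of a program does not depend on any of the means. In Sections 3, 4 and 6 we therefore set all means to zero. Steps 4 and 5 then have the form $q'(s')=\min\{q(s):Ts=s'\}$ with $T$ linear. A constant has the form $|Ts|^2$ on a subspace and is $+\infty$ elsewhere.

Fix a program of width at most $k$. Unroll it into a tree by duplicating every reused step. An *assignment* gives each node $g$ a configuration $s_g$ of its label, subject to three conditions:

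- at a combination, the children's configurations are the restrictions of $s_g$;
- at step 4 or 5, $s_g$ is the image under $T$ of the child's configuration;
- at a constant, $q(s_g)$ is finite.

By induction, the output at $y\in M^*$ is the minimum of the sum of the leaf functions over the assignments with $y$ at the root.

Choose *base precisions* for the inputs, and use them to make each $H_i=L_i^*$ Euclidean. Give $H_0=M^*$ any Euclidean structure. Form the orthogonal sum $H=H_0\oplus\bigoplus_cH_c$ over the leaves $c$. Here $H_c$ is a copy of $H_i$ if $c$ is a copy of input $i$, and is the range of $T$ if $c$ is a constant.

Each assignment gives a vector of $H$, consisting of its root configuration, its configurations at the input leaves, and the vectors $Ts_c$ at the constants. These vectors form a subspace $N$. Let $W$ be the reflection that equals $I$ on $N$ and $-I$ on $N^\perp$. Let $R_g$ be the projection on the leaves below $g$. Let $Q_0$ be the projection on $H_0$, and $Q_i$ the projection on the copies of input $i$.

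**Lemma 1.** Each node $g$ has a subspace $N_g\subseteq N$ of codimension at most $k$ with $R_gN_g\subseteq N$. If $g$ combines $g'$ and $g''$, then also $R_{g'}N_g\subseteq N$ and $R_{g''}N_g\subseteq N$.

*Proof:* Let $N_g$ come from the assignments with $s_g=0$. Such an assignment remains an assignment when everything outside the subtree of $g$ is set to zero. At a combination, $s_g=0$ forces $s_{g'}=s_{g''}=0$, so the same holds for the children. ∎

Whether the output function is everywhere finite does not depend on the inputs. Suppose it is, and write it as $\langle Fy,y\rangle$. For input precisions $K_i$, put
$$Z_i=(I-K_i)(I+K_i)^{-1},\qquad S=(I-F)(I+F)^{-1}.$$
Let $Z$ act as $Z_i$ on every copy of input $i$, and as zero elsewhere in $H$. Then $\|Z\|<1$, and $Z=0$ at the base precisions.

Let $v\in N$ be the minimizer with $v_0=y$. Define $w$ by $w_0=-Fy$ and $w_c=K_cv_c$, where $K_c$ is the precision of the input at $c$, or $I$ at a constant. Minimality gives $w\in N^\perp$, so $W(v-w)=v+w$. Also $v-w=(I+F)y+Z(v+w)$. Therefore
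$$v+w=(I-WZ)^{-1}W(I+F)y.\tag{1}$$
Taking the component in $H_0$ gives
$$S=Q_0(W+WZW+WZWZW+\cdots)Q_0 .\tag{2}$$
This is the scattering form of a long-resolvent realization (Bessmertnyĭ 2002; Agler 1990). In particular, $S$ is a rational function of the precisions.

The true marginal has the same representation, with
$$H^0=\bigoplus_{i=0}^mH_i,\qquad N^0=\{(s|_{L_i})_i:s\in U^*\}.$$
We write $W^0$ and $S^0$ for the corresponding objects. The vectors of $N^0$ supported on $A$ form a space of dimension $\delta(A)$.

Call a tuple of precisions *regular* if, for every $i\in E$, the minimizer in $N^0$ has $v_i\ne0$ for some $y$. By (1), the base precisions are regular exactly when every block $W^0_{i0}$, $i\in E$, is nonzero.

**Lemma 2.** In a connected model, the regular tuples are dense.

*Proof:* Each $v_i$ is rational in the precisions. So it suffices to show that the set $A$ of indices $j\in E$ with $v_j\equiv0$ is empty. Choose base precisions with $W^0_{i0}\neq0$ for all $i\in E\setminus A$.

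For $j\in A$, the terms of order zero and one in (1) give $W^0_{j0}=0$ and $W^0_{ji}Z_iW^0_{i0}=0$ for all symmetric $Z_i$. Hence $W^0_{ji}=0$ for all $i\in A^c$. Thus $N^0$ is the direct sum of its parts supported on $A$ and on $A^c$. This gives $\lambda(A)=0$, so $A$ is empty. ∎

## 4. EXACT COMPUTATION

We first show that an exact program contains an isometric copy of the model.

**Lemma 3.** Suppose that the base precisions are regular and that $S$ and $S^0$ agree to second order at $Z=0$. Then there are numbers $\omega_c$, with $\sum\omega_c^2=1$ over the copies of each input, having the following property. The isometry $J:H^0\to H$ that keeps $x_0$, puts $\omega_cx_i$ at each copy $c$ of input $i$, and puts zero at the constants satisfies $WJ=JW^0$.

*Proof:* Order zero in (2) gives $W_{00}=W^0_{00}$. Order one gives, for every $y\in H_0$ and $i\in E$,
$$\sum_{c\text{ a copy of }i}(W_{c0}y)(W_{c0}y)^T=(W^0_{i0}y)(W^0_{i0}y)^T .$$
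So $W_{c0}y$ is a multiple of $W^0_{i0}y$ for every $y$. Thus $W_{c0}$ factors through $W^0_{i0}$ by a linear map for which every nonzero vector is an eigenvector. Hence $W_{c0}=\omega_cW^0_{i0}$, and $\sum\omega_c^2=1$. It follows that
$$J^TWy=W^0y,\qquad ZWy=JZW^0y\qquad(y\in H_0).$$

Order two now gives $\langle x,J^TWJx\rangle=\langle x,W^0x\rangle$ for $x=ZW^0y$. Choose $y$ with every $W^0_{i0}y\neq0$. As the symmetric matrices $Z_i$ vary, $x$ covers $\bigoplus_{i\in E}H_i$. Therefore $J^TWJ=W^0$, and
$$|WJx-JW^0x|^2=2|x|^2-2\langle W^0x,J^TWJx\rangle=0$$
for all $x\in H^0$. ∎

In the situation of Lemma 3 we have $JN^0\subseteq N$ and $J^TN\subseteq N^0$. Let $X_g\subseteq E$ be the set of inputs having a copy $c$ below $g$ with $\omega_c\ne0$.

**Lemma 4.** If $g$ combines $g'$ and $g''$, then $w(X_{g'},X_{g''}\setminus X_{g'})\le k$.

*Proof:* The operators $p'=J^TR_{g'}J$ and $p''=J^TR_{g''}J$ multiply each $H_i$ by a nonnegative number. Their supports are $X_{g'}$ and $X_{g''}$. The space $G=\{x\in N^0:Jx\in N_g\}$ has dimension at least $\dim U-k$. By Lemma 1, $p'G$ and $p''G$ lie in $N^0$.

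Put $A=X_{g'}$, $B=X_{g''}\setminus A$, $C=(A\cup B)^c$ and $D=p'+\varepsilon p''+\varepsilon^2I$. The three operators
$$p'D^{-1},\qquad\varepsilon p''D^{-1},\qquad\varepsilon^2D^{-1}$$
map $DG$ into $N^0$. As $\varepsilon\downarrow0$, they tend to the coordinate projections on $A$, $B$ and $C$. Take a limit point of $DG$ in the Grassmannian. All three projections map it into $N^0$, so
$$\dim U-k\le\delta(A)+\delta(B)+\delta(C).$$
Finally, $\delta(C)=\dim U-r(A\cup B)$. ∎

The sets $X_g$ overlap. We remove the overlaps by uncrossing, in the manner of Robertson and Seymour (1991). Call $X\subseteq E$ *admissible* if it is empty or is the leaf set of a rooted binary tree with $w\le k$ at every interior node.

**Lemma 5.** If $X'$ and $X''$ are admissible and $w(X',X''\setminus X')\le k$, then $X'\cup X''$ is admissible.

*Proof:* We first show that a subset $Y$ of an admissible set $X$ is admissible if
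$$\lambda(Y)\le\lambda(Y_1)\quad\text{whenever }Y\subseteq Y_1\subseteq X.\tag{3}$$
Restrict the tree of $X$ to the leaves in $Y$. At a node $A$ with children $A'$ and $A''$ we have
$$r(A\cap Y)+r(A\cup Y)\le r(A)+r(Y),$$
$$\delta(A')+\delta(Y)\le\delta(A'\cap Y)+\delta(A'\cup Y),$$
$$\delta(A'')+\delta(A'\cup Y)\le\delta(A''\cap Y)+\delta(A\cup Y).$$
Adding these inequalities gives
$$w(A'\cap Y,A''\cap Y)\le w(A',A'')+\lambda(Y)-\lambda(A\cup Y)\le k.$$

Now partition $X'\cup X''$ into $Y'\subseteq X'$ and $Y''\subseteq X''$ so as to maximize $\delta(Y')+\delta(Y'')$. Then $w(Y',Y'')\le w(X',X''\setminus X')\le k$. For $Y'\subseteq Y_1\subseteq X'$, maximality and then supermodularity give
$$\delta(Y_1)-\delta(Y')\le\delta(Y'')-\delta(Y''\setminus Y_1)\le\delta(Y'^c)-\delta(Y_1^c).$$
This is (3) for $Y'$ in $X'$. So $Y'$ is admissible, and by symmetry so is $Y''$. Join their trees. ∎

**Theorem 1.** Suppose that the model is connected. If a program returns the correct covariance for a set of input precisions of positive Lebesgue measure, then its width is at least $\tau$. A join tree attains this width and is correct for all inputs.

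*Proof:* Let the program have width $k$. By rationality, $S=S^0$ identically. Choose regular base precisions by Lemma 2, and apply Lemma 3. Every input occurs in the program, so $\dim L_i\le k$.

At a leaf, $X_g$ has at most one element. Steps 4 and 5 do not change $X_g$, and a combination takes the union. By Lemmas 4 and 5, every $X_g$ is admissible. At the root, $X_g=E$. ∎

The theorem also covers a procedure that looks at the data and then selects, measurably, one of countably many programs. Some program is selected on a set of positive measure.

If the labels are spanned by subsets of one basis, the labels in a join tree form a tree decomposition. Conversely, variable elimination along a tree decomposition is a program. In this case the least exact width is one more than the treewidth of the graph in which the labels and the target are cliques.

## 5. COMPUTATION IN THE LIMIT

We now approximate the marginal in Example 1. The construction uses the martingale representation of the Hilbert transform (Gundy and Varopoulos 1979), with walks conditioned to end at prescribed points, as in Bañuelos and Kwaśnicki (2019). The underlying map is a unitary discrete Hilbert transform in the sense of Belov *et al.* (2010). We use two differently conditioned walks on one tree, which makes the transform isometric at every node.

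Let $a_1<b_1<\dots<a_n<b_n$ be real, and put $\mathcal A=\{a_j\}$ and $\mathcal B=\{b_j\}$. Put
$$\alpha(z)=\prod_j(z-a_j),\qquad\beta(z)=\kappa\prod_j(z-b_j),$$
where $\kappa>0$ is chosen so that $|\alpha(\mathrm i)|=|\beta(\mathrm i)|$. Let $\mathcal N\subseteq\mathbb R^{\mathcal A}\times\mathbb R^{\mathcal B}$ consist of the pairs $(f,g)$ with
$$f_a=p(a)/\beta(a),\qquad g_b=p(b)/\alpha(b)$$
for some real polynomial $p$ of degree at most $n$. It has dimension $n+1$, and it projects onto each factor.

Consider a finite rooted tree in which every interior node has four children. Let $\mu$ and $\tilde\mu$ be positive probability distributions on its leaves. At an interior node, the *Haar space* consists of the mean-zero functions that are supported below that node and are constant below each child. It has dimension three. The Haar spaces decompose the mean-zero functions orthogonally. A *local isometry* $\mathcal H:L^2(\mu)\to L^2(\tilde\mu)$ is a linear map that sends constants to zero and maps each Haar space isometrically onto the Haar space at the same node.

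**Lemma 6.** There are positive probability vectors $\pi$ on $\mathcal A$ and $\tilde\pi$ on $\mathcal B$ with the following property. For every $\theta>0$ there are such a tree, distributions $\mu$ and $\tilde\mu$, a local isometry $\mathcal H$, and maps $\mathbf a$ and $\mathbf b$ from the leaves to $\mathcal A$ and $\mathcal B$, such that:

1. the law of $\mathbf a$ under $\mu$ is within $\theta$ of $\pi$, and the law of $\mathbf b$ under $\tilde\mu$ is within $\theta$ of $\tilde\pi$;
2. for all $(f,g)\in\mathcal N$,
$$\|\mathcal H(f\circ\mathbf a)-(g\circ\mathbf b-E_{\tilde\mu}\,g\circ\mathbf b)\|_{L^2(\tilde\mu)}\le\theta\,|(f,g)|.$$

*Proof:* Put $\chi=\beta/\alpha$ and $P_t(z)=\operatorname{Im}z/|z-t|^2$ on the upper half-plane. Partial fractions give
$$h:=\operatorname{Im}\chi=\sum_a\sigma_aP_a,\qquad\tilde h:=\operatorname{Im}(-1/\chi)=\sum_b\sigma_bP_b,$$
where $\sigma_a=-\beta(a)/\alpha'(a)$ and $\sigma_b=\alpha(b)/\beta'(b)$ are positive by interlacing. Also $\tilde h=h/|\chi|^2$, so $\tilde h(\mathrm i)=h(\mathrm i)$.

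For $(f,g)\in\mathcal N$ with polynomial $p$, partial fractions also give
$$u:=\frac{\operatorname{Im}(p/\alpha)}h=\sum_a\frac{\sigma_aP_a}hf_a,\qquad v:=\frac{\operatorname{Im}(-p/\beta)}{\tilde h}=\sum_b\frac{\sigma_bP_b}{\tilde h}g_b .$$
The function $p/\alpha-u\chi$ is real. Dividing it by $-\chi$ and taking imaginary parts shows that it equals $v$. Apply $\nabla=\partial_x+\mathrm i\partial_y$, which annihilates holomorphic functions, to $p/\alpha=u\chi+v$. We obtain
$$\sqrt{\tilde h}\,\nabla v=-\frac\chi{|\chi|}\sqrt h\,\nabla u.\tag{4}$$

*The tree.* Fix $0<\rho<1/2$, and let $\Omega$ be the disc $\operatorname{Im}z>\rho(1+|z|^2)$. Its closure lies in the upper half-plane. For small $\varepsilon$, consider walks from $\mathrm i$ with steps $\varepsilon\zeta$, where $\zeta\in\{\pm1,\pm\mathrm i\}$. Stop a walk when it leaves $\Omega$ or has made $\lceil\varepsilon^{-3}\rceil$ steps. The nodes of the tree are the initial segments of these walks. Under $\mu$, a step from $z$ has probability proportional to $h(z+\varepsilon\zeta)$. Define $\tilde\mu$ in the same way from $\tilde h$.

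In what follows, the constants in $O(\cdot)$ may depend on $\rho$, and $|(f,g)|\le1$. The average of a harmonic function over the four neighbours of $z$ differs from its value at $z$ by $O(\varepsilon^4)$. Both $h$ and $hu$ are harmonic. Hence a node of depth $j$ at position $z$ has probability
$$4^{-j}\frac{h(z)}{h(\mathrm i)}(1+O(\varepsilon)),\tag{5}$$
and $u$ has drift $O(\varepsilon^4)$ at each step. So, if $z_*$ is the final position, $u(z_*)$ equals $u(\mathrm i)$ plus the sum of its martingale differences, up to a uniform error $O(\varepsilon)$. The same statements hold for $\tilde\mu$, $\tilde h$ and $v$.

*The isometry.* At each interior node, orthonormalize $1,\ \sqrt2\operatorname{Re}\zeta,\ \sqrt2\operatorname{Im}\zeta,\ \operatorname{Re}\zeta^2$ with respect to the step distribution. This changes them by $O(\varepsilon)$. The last three, divided by the square root of the node's probability, are an orthonormal basis of its Haar space. In this basis, the martingale difference of $u$ has coordinates
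$$2^{-j}\left[\varepsilon\sqrt{\frac{h(z)}{2h(\mathrm i)}}\,(u_x,u_y,0)+O(\varepsilon^2)\right].$$
The same formula holds for $v$ with $\tilde h$.

Define $\mathcal H$ at this node by rotating the first two coordinates by $-\chi(z)/|\chi(z)|$ and keeping the third. By (4), it sends the martingale difference of $u$ to that of $v$, up to $2^{-j}O(\varepsilon^2)$. There are at most $4^j$ nodes of depth $j$, and $O(\varepsilon^{-3})$ depths. The squared errors thus sum to $O(\varepsilon)$, and
$$\|\mathcal H(u(z_*))-(v(z_*)-E_{\tilde\mu}v(z_*))\|=O(\sqrt\varepsilon).\tag{6}$$

*The end points.* Let $\mathbf a$ be a point $a$ maximizing $\sigma_aP_a(z_*)$, and define $\mathbf b$ likewise. No point $z$ is close to two points of $\mathcal A$. So the sum of all but the largest of the $\sigma_aP_a(z)$ is at most $C\operatorname{Im}z/(1+|z|^2)$, with $C$ independent of $\rho$. If the walk has left $\Omega$, it follows that
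$$h(z_*)\,|u(z_*)-f_{\mathbf a}|\le2C\rho.$$
Simple random walk has expected exit time $O(\varepsilon^{-2})$, so it fails to leave $\Omega$ in the allowed time with probability $O(\varepsilon)$. By (5), and since $|u|\le1$,
$$E_\mu|u(z_*)-f_{\mathbf a}|^2\le C'\rho+O(\varepsilon),$$
with $C'$ independent of $\rho$. The same bound holds for $v$. Together with (6), this proves statement 2 when $\rho$ and then $\varepsilon$ are small.

For statement 1, take $f$ to be a multiple of the indicator of $a$, and use $E_\mu u(z_*)=u(\mathrm i)+O(\varepsilon)$. This gives $\pi_a=\sigma_aP_a(\mathrm i)/h(\mathrm i)$. The vector $\tilde\pi$ is obtained in the same way. ∎

Letting $\theta\to0$ shows that every $(f,g)\in\mathcal N$ satisfies
$$\operatorname{Cov}_\pi(f,f')=\operatorname{Cov}_{\tilde\pi}(g,g')\quad\text{for all }(f',g')\in\mathcal N.\tag{7}$$
Since $f'$ ranges over $\mathbb R^{\mathcal A}$, these equations have rank at least $n-1$. Their solution space is therefore exactly $\mathcal N$.

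**Theorem 2.** For every model in Example 1 there is a sequence of programs of width at most 9 whose output means and variances converge to the correct ones for all nondegenerate inputs.

*Proof:* We first arrange that the number of nodes is twice the degree.

- If $m+1<2n$, add $2n-m-1$ *free* nodes, which carry no evidence.
- If $m+1>2n$, add $d=m+1-2n$ *zero* nodes, and multiply the unknown polynomial by the monic polynomial of degree $d$ that vanishes at them. The degree bound becomes $n+d$.

Assign the nodes alternately to $\mathcal A$ and $\mathcal B$. There are then nonzero constants $c_i$ such that the true marginal is
$$q_*(y)=\min\Big\{\sum_{i\in E}q_i(c_ix_{t_i}):x\in\mathcal N,\ c_0x_{t_0}=y,\ x_t=0\text{ at the zero nodes}\Big\}.$$
We normalize the $q_i$ to be nonnegative. The coordinates at the nodes that are not free determine $x\in\mathcal N$.

For small $\theta>0$, attach a function $\ell_t$ to each node:
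$$\ell_t(s)=\begin{cases}q_i(c_is)&\text{at }t_i,\ i\in E,\\ \theta^{-1}(c_0s-y)^2&\text{at }t_0,\\ \theta^{-1}s^2&\text{at a zero node},\\ \theta s^2&\text{at a free node}.\end{cases}$$
Take the tree of Lemma 6. For real functions $\varphi$ and $\psi$ on its leaves, define
$$q_\theta(y)=\min\Big\{\sum_aE_\mu[\ell_a(\varphi)\mid\mathbf a=a]+\sum_bE_{\tilde\mu}[\ell_b(\psi)\mid\mathbf b=b]:\ \psi-E_{\tilde\mu}\psi=\mathcal H\varphi\Big\}.$$

*A program of width 9 computes $q_\theta$.* Treat the values of $\varphi$ and $\psi$ as auxiliary variables. Each leaf contributes two terms, each of which is a rescaled input or a constant. Their combination has label spanned by $V_0$ and the leaf's two variables.

For a node $e$ of the tree, put $\Phi_e=E_\mu[\varphi\mid e]$ and $\Psi_e=E_{\tilde\mu}[\psi\mid e]$. Because $\mathcal H$ is local, the constraint consists of three linear equations at each interior node. They involve only the variables $\Phi$ and $\Psi$ of its four children. At node $e$, combine the four incoming messages with the certainty that these equations hold. The label has dimension $1+4\cdot2=9$. Then marginalize on the span of $V_0$, $\Phi_e$ and $\Psi_e$. The variables below $e$ enter the rest of the problem only through this span. So the message at the root, marginalized on $V_0$, is $q_\theta$.

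*Upper bound.* Fix $y$ and the inputs, and let $\theta\to0$. Let $(f,g)$ attain $q_*(y)$. Take $\varphi=f\circ\mathbf a$ and $\psi=\mathcal H\varphi+E_{\tilde\mu}\,g\circ\mathbf b$. Then $\|\psi-g\circ\mathbf b\|=O(\theta)$. The terms at the target, the zero nodes and the free nodes are all $O(\theta)$. Hence $\limsup q_\theta(y)\le q_*(y)$.

*Lower bound.* Let $(\varphi,\psi)$ attain $q_\theta(y)$. The objective is bounded, so $\|\varphi\|+\|\psi\|=O(\theta^{-1/2})$. Put
$$f_a=E_\mu[\varphi\mid\mathbf a=a],\qquad g_b=E_{\tilde\mu}[\psi\mid\mathbf b=b].$$
For fixed $(f',g')\in\mathcal N$, the constraint and Lemma 6 give
$$\operatorname{Cov}_\mu(\varphi,f'\circ\mathbf a)=\langle\psi,\mathcal H(f'\circ\mathbf a)\rangle=\operatorname{Cov}_{\tilde\mu}(\psi,g'\circ\mathbf b)+O(\sqrt\theta).$$
Thus $x=(f,g)$ satisfies (7) up to $O(\sqrt\theta)$, and so it is within $O(\sqrt\theta)$ of $\mathcal N$.

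By Jensen's inequality, $\sum_t\ell_t(x_t)\le q_\theta(y)$. The coordinates of $x$ at the nodes that are not free are therefore bounded, and hence so is $x$. Every limit point of $x$ is feasible for $q_*(y)$. This gives $\liminf q_\theta(y)\ge q_*(y)$.

The quadratics $q_\theta$ thus converge pointwise to the strictly convex quadratic $q_*$. Their means and variances converge as well. ∎

## 6. A LOWER BOUND IN THE LIMIT

Theorem 2 does not extend to all models. We show that a narrow program gives an orthogonal decomposition in which most vectors are concentrated on few inputs. The decomposition resembles the multiwavelet bases of Alpert (1993). It is controlled by the following matrix inequality.

**Lemma 7.** Let $G=\begin{pmatrix}A&B\\B^T&C\end{pmatrix}$ be positive semidefinite, and let $T=(A^2+BB^T)^{1/2}$ be the square root of the upper left block of $G^2$. Then
$$\langle G(x,d),(x,d)\rangle\le\langle Tx,x\rangle+2\operatorname{tr}(G)\,|d|^2 .$$

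*Proof:* The matrix $Y=T-A$ is positive semidefinite, by operator monotonicity of the square root. With $D=(T+A)/2$ we have $DY+YD=BB^T$. So $B^T$ vanishes on $\ker Y$. Writing $Y^+$ for the pseudoinverse,
$$\operatorname{tr}(B^TY^+B)=2\operatorname{tr}(DYY^+)\le\operatorname{tr}T+\operatorname{tr}A.$$
By the Cauchy–Schwarz inequality,
$$2\langle x,Bd\rangle\le\langle Yx,x\rangle+(\operatorname{tr}T+\operatorname{tr}A)|d|^2.$$
Add $\langle Ax,x\rangle+\langle Cd,d\rangle\le\langle Ax,x\rangle+\operatorname{tr}(C)|d|^2$. Finally, $\operatorname{tr}T$ is the trace norm of the first block column of $G$, so $\operatorname{tr}T\le\operatorname{tr}G$. ∎

**Lemma 8.** For a program of width at most $k$, the space $N^\perp$ has an orthonormal basis $\mathcal Z$ with the following property. For any vectors $j_a\in Q_aH$, $0\le a\le m$, the vectors $x_z=(\langle z,j_a\rangle)_a$ satisfy
$$\sum_{z\in\mathcal Z}\|x_z\|_{4/3}^2\le4k\sum_a|j_a|^2 .$$

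*Proof:* Enlarge the unrolled tree by a leaf carrying $H_0$, and by a top node joining this leaf to the old root. For each node put
$$I_g=(N\cap R_gH)\oplus(N^\perp\cap R_gH),\qquad\Gamma_g=R_gH\ominus I_g=R_gN\ominus(N\cap R_gH).$$
By Lemma 1, $\dim\Gamma_g\le k$. This also holds at the new leaf, and $\Gamma_g=0$ at the top.

Let $\hat\Gamma_g$ be the sum of the spaces $\Gamma$ of the children, or $R_gH$ if $g$ is a leaf. It contains $\Gamma_g$ and has dimension at most $2k$. The space $\Delta_g=\hat\Gamma_g\ominus\Gamma_g$ is the orthogonal complement in $I_g$ of the children's spaces $I$. Thus the $\Delta_g$ are invariant under $W$, and $H$ is their orthogonal sum. Choose $\mathcal Z$ so that each of its vectors lies in some $\Delta_g$. We also write $\Delta_g$ for the orthogonal projection.

Fix $a$. For a subspace $\Gamma$ with projection $\Pi$, put $G_\Gamma=(\Pi Q_a\Pi)^{1/2}$, and put $s_g(a)=\operatorname{tr}G_{\hat\Gamma_g}$. Lemma 7 gives, for $x\in H$,
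$$\langle G_{\hat\Gamma_g}x,x\rangle\le\langle G_{\Gamma_g}x,x\rangle+2s_g(a)|\Delta_gx|^2.$$
Since $Q_a$ commutes with every $R_g$, the operator $G_{\hat\Gamma_g}$ is the sum of the children's operators $G_\Gamma$. At a leaf it is $Q_aR_g$. Summing over the tree therefore gives
$$|Q_ax|^2\le2\sum_gs_g(a)|\Delta_gx|^2.$$

If $s_g(a)=0$, then $\Delta_gj_a=0$, and we omit such terms. Take $x=\sum_g\Delta_gj_a/s_g(a)$. Then $\sigma=\sum_g|\Delta_gj_a|^2/s_g(a)$ satisfies $\sigma=\langle j_a,Q_ax\rangle\le|j_a|\sqrt{2\sigma}$. Hence
$$\sum_g\frac{|\Delta_gj_a|^2}{s_g(a)}\le2|j_a|^2.\tag{8}$$

Also $\sum_as_g(a)^2\le2k\sum_a\operatorname{tr}(G_{\hat\Gamma_g}^2)\le4k^2$, because $\sum_aQ_a\le I$. For $z\in\Delta_g$, Hölder's inequality gives
$$\|x_z\|_{4/3}^2\le\Big(\sum_as_g(a)^2\Big)^{1/2}\sum_a\frac{\langle z,j_a\rangle^2}{s_g(a)}\le2k\sum_a\frac{\langle z,j_a\rangle^2}{s_g(a)}.$$
Sum over $z$ and apply (8). ∎

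**Theorem 3.** Consider a connected model in which each $L_a$, $0\le a\le m$, is spanned by one variable $V_a$. Put
$$\mathcal R=\Big\{x\in\mathbb R^{m+1}:\sum_ax_aV_a=0\Big\},\qquad\gamma=\min_{0\ne x\in\mathcal R}\frac{\|x\|_{4/3}^2}{\|x\|_2^2}.$$
If the output variances of a sequence of programs of width at most $k$ converge to the correct variance for all nondegenerate inputs, then
$$k\ge\frac{\gamma\dim\mathcal R}{4(m+1)} .$$

*Proof:* By Lemma 2, an arbitrarily small rescaling of the $V_a$ makes unit precisions regular. Since $\gamma$ varies continuously, we may take unit precisions as a regular base. Then $\mathcal R=(N^0)^\perp$.

The limiting variance is positive, so all but finitely many programs have a finite output function. By (2), their functions $S$ are holomorphic in $(Z_1,\dots,Z_m)$ on the unit polydisc and bounded by $(1-\max|Z_a|)^{-1}$. They converge to $S^0$ on the real cube. By Montel's theorem and the identity theorem, their Taylor coefficients converge too.

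Let $e_0$ be a unit vector in $H_0$. For $a,b\in E$, the coefficients of orders zero, one and two in (2) give
$$\langle e_0,We_0\rangle\to W^0_{00},\qquad|Q_aWe_0|^2\to(W^0_{a0})^2,$$
$$\langle Q_aWe_0,WQ_bWe_0\rangle\to W^0_{a0}W^0_{ab}W^0_{b0}.$$
Let $J$ have columns $j_0=e_0$ and $j_a=Q_aWe_0/W^0_{a0}$. Then $J^TJ\to I$ and $J^TWJ\to W^0$. For the vectors $x_z=J^Tz$ of Lemma 8 we get
$$\sum_zx_zx_z^T=\tfrac12J^T(I-W)J\ \longrightarrow\ \tfrac12(I-W^0),$$
which is the projection on $\mathcal R$.

Write $x_z=x_z'+x_z''$ with $x_z'\in\mathcal R$ and $x_z''\perp\mathcal R$. Then $\sum|x_z'|^2\to\dim\mathcal R$ and $\sum|x_z''|^2\to0$. Minkowski's inequality and Lemma 8 give
$$\Big(\gamma\sum_z|x_z'|^2\Big)^{1/2}\le\Big(4k\sum_a|j_a|^2\Big)^{1/2}+(m+1)^{1/4}\Big(\sum_z|x_z''|^2\Big)^{1/2}.$$
Pass to the limit. ∎

**Corollary.** There is an absolute constant $c>0$ with the following property. For every $n\ge1$ there are variables $V_0,\dots,V_{2n}$ in a space of dimension $n+1$, any $n+1$ of them independent, for which convergent programs need width at least $c\sqrt n$.

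*Proof:* By a theorem of Kashin (1977), there is an absolute $c_0>0$ such that $\mathbb R^{2n}$ has an $n$-dimensional subspace on which $\|x\|_1\ge c_0\sqrt n\,\|x\|_2$. Regard it as a subspace of $\mathbb R^{2n+1}$. Since $\|x\|_1\le(2n+1)^{1/4}\|x\|_{4/3}$, it has $\gamma\ge c_0^2\sqrt{n/3}$.

A small perturbation gives a subspace $\mathcal R$ with $\gamma\ge c_0^2\sqrt n/2$ and with all Plücker coordinates nonzero. Let the $V_a$ be the images of the unit vectors in $\mathbb R^{2n+1}/\mathcal R$. Any $n+1$ of them are independent, so the model is connected. Theorem 3 gives $k\ge c_0^2\sqrt n/24$. ∎

The models in the corollary have the same function $r$ as polynomial regression with $m=2n$. Both therefore need exact width $n+1$. In the limit, polynomial regression needs width at most 9, and these models need at least $c\sqrt n$. I have not determined where their limiting width lies between $c\sqrt n$ and $n+1$.
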